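\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,setspace}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\onehalfspacing

\title{A Short Proof of the Sales-Volume Characterization\\ of Pure Bundling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghili showed that, with monotonic preferences, single-peaked profits and constant unit costs, a monopolist's best menu involves pure bundling if the grand bundle, sold alone, strictly outsells every smaller bundle, and does not if some smaller bundle strictly outsells it. I give a short, self-contained proof. Its main step bounds the profit of an arbitrary menu by a finite telescoping sum. It uses no price perturbations, derivatives or envelope theorem.
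\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the theorem of \citet{ghili} on bundling with non-additive values. The theorem concerns a monopolist who has constant unit costs and posts prices for bundles. Suppose that the value of each bundle, and of each upgrade to the grand bundle, rises with the value of the grand bundle, and that the profit from selling any one of these is single-peaked in its price. Then pure bundling is optimal if the grand bundle has a strictly larger stand-alone sales volume than every other bundle, and suboptimal if it has a strictly smaller volume than some other bundle.

The first half is the hard one, because customers can sort themselves irregularly among the intermediate bundles of a menu. The idea here is that this sorting need not be described at all. Take the highest-margin bundle that anyone would choose, find the lowest customer who would choose it, and repeat with the customers below her. This selects finitely many customers. Adding one incentive constraint for each gives the required bound on profit, and the case of equality identifies the optimal menus.

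Section~\ref{sec:lit} describes earlier proofs and what I take from them. The model and theorem are in Section~\ref{sec:model}, and the proof is in Section~\ref{sec:proof}. Section~\ref{sec:disc} comments on the hypotheses, compares the methods and treats tied sales volumes. Section~\ref{sec:conc} sums up.

\section{Related Literature}\label{sec:lit}

For non-additive values, \citet{hh} relate pure bundling to the monotonicity of ratios of values. The criterion based on sales volumes is due to \citet{ghili}. His proof starts from an optimal menu, shows that the grand bundle is sold, and locates two marginal types by perturbing prices.\footnote{I follow the arXiv version. The online appendix of the published article has a second proof in a modified setting. I have seen only its opening and make no comparison with it.}

A shorter route goes through virtual values, or marginal revenue \citep{myerson,br}. \citet{yang23,yang25} uses it to prove a theorem on nested bundling that yields the criterion as a special case, and \citet{feng} recovers the criterion in a related framework. This is the simplest earlier argument that I know. Both authors allow random mechanisms, but they assume continuously differentiable values and a continuous positive density, whereas Ghili's values may have kinks and jumps.

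Several ingredients below are borrowed. Indexing customers by quantity follows \citet{br}. The two-bundle menu in the necessity proof and the comparison of peaks in \eqref{eq:peaks} are essentially Ghili's. Statement \eqref{eq:gap} is a derivative-free form of the comparison of marginal revenue curves in \citet{yang23}. Adding up downward incentive constraints is the standard calculation for finitely many types in the screening model of \citet{mr}, and \citet{yang22,yang26} works with nonlocal downward constraints when allocations are not monotone. What I add is the selection of customers by margin in Lemma~\ref{lem:chain}, which I have not seen elsewhere, and the proof that results from it.

\section{Main Result}\label{sec:model}

\subsection{Setup and Notations}

A bundle is a subset $b$ of the grand bundle $\bar b=\{1,\dots,n\}$, and $b^C=\bar b\setminus b$. Producing $b$ costs $c(b)=\sum_{i\in b}c_i$, where $c_i\ge0$. Customers have total mass one. Type $t$ values $b$ at $v(b,t)$, which is measurable in $t$, and $v(\emptyset,t)=0$. The distribution of types is arbitrary.

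A \emph{strategy} $(B,p)$ consists of a set $B$ of nonempty bundles and prices $p:B\to\mathbb R$. Each customer buys a subcollection of $B$ that maximizes her value for its union minus its total price. She breaks ties in the seller's favor, and if buying nothing is still among the tied options, she buys nothing. The profit $\Pi(B,p)$ is total payments minus total production costs.

There are two kinds of \emph{single-price problem}: selling only $b$, and selling only the upgrade $b^C$ to customers who all own $b$. In the second, type $t$ is willing to pay $v(\bar b,t)-v(b,t)$ and the unit cost is $c(b^C)$. As in Ghili's definitions, these problems are taken to have optimal prices. This is automatic when values are bounded.

\subsection{Assumptions and Characterization}

\begin{assumption}\label{as:mono}
\textbf{Monotonicity:} For every $b$, both $v(b,t)$ and $v(\bar b,t)-v(b,t)$ are nondecreasing functions of $v(\bar b,t)$.
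\end{assumption}

\begin{assumption}\label{as:qc}
\textbf{Quasi-concavity:} In every single-price problem, profit is strictly quasi-concave on the set of prices above cost at which demand is positive.
\end{assumption}

Ghili's assumptions of the same names imply these.

\begin{definition}
$D^*(b)$ is the volume sold at the optimal price when only $b$ is offered, with $D^*(\emptyset)=0$. Likewise, $D^*(b^C|b)$ is the optimal volume of the upgrade from $b$ to $\bar b$.
\end{definition}

\begin{definition}\label{def:pure}
A strategy involves pure bundling if almost every customer ends up with either $\bar b$ or $\emptyset$.
\end{definition}

\begin{theorem}[Ghili]\label{thm}
Let Assumptions~\ref{as:mono} and~\ref{as:qc} hold.
\begin{enumerate}
\item[(i)] If $D^*(\bar b)>\max_{b\ne\bar b}D^*(b)$, then offering only $\bar b$ at its optimal price is an optimal strategy, and every optimal strategy involves pure bundling.
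\item[(ii)] If $D^*(\bar b)<\max_{b\ne\bar b}D^*(b)$, then no optimal strategy involves pure bundling.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

Line up the customers in decreasing order of $v(\bar b,t)$, ordering equal values at random, so that a customer's position $q$ is uniform on $(0,1]$. Let $w_b(q)$ be her value for $b$ minus $c(b)$. By Assumption~\ref{as:mono}, all the functions $w_b$ and $w_{\bar b}-w_b$ are nonincreasing. Replacing them by their left limits affects only a null set of customers, so take them to be left-continuous.\footnote{If values are unbounded below, a limit at $q=1$ may be $-\infty$. This is harmless, as a bundle worth $-\infty$ is never chosen.} Prices will also be measured net of cost, and are then called \emph{margins}. Put
\[
\pi_b(q)=q\,w_b(q),\qquad \pi_b(0)=0,\qquad q^*=D^*(\bar b).
\]

The first lemma converts Assumption~\ref{as:qc} from prices to quantities.

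\begin{lemma}\label{lem:peak}
Let $(R,k)$ be either $(\pi_b,\,D^*(b))$ or $(\pi_{\bar b}-\pi_b,\,D^*(b^C|b))$. Then $R$ is strictly increasing on $[0,k]$. On $[k,1]$ it is nonincreasing, and strictly decreasing as long as it is positive. The optimal profit in the corresponding single-price problem is $R(k)$.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:peak}.} Write $R(q)=q\,g(q)$. On the final interval where $g\le0$, the function $R$ is nonpositive and nonincreasing. If that interval is all of $(0,1]$, then $k=0$ and we are done. Otherwise, let $D(x)$ be the demand at margin $x>0$, so that $D(x)\ge q$ exactly when $g(q)\ge x$. The profit $\phi(x)=xD(x)$ rises strictly up to the optimal margin $g(k)>0$, and then falls strictly while demand is positive. Whenever $g(q)>0$,
\begin{equation}\label{eq:sandwich}
\phi(g(q)+)\le R(q)\le\phi(g(q)),
\end{equation}
where $+$ denotes the limit from the right.

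Let $0<q<r\le k$. If $g(q)=g(r)$, then clearly $0<R(q)<R(r)$. If not, then $0<R(q)\le\phi(g(q))<\phi(g(r)+)\le R(r)$.

If $q>k$ and $g(q)>0$, then $g(q)<g(k)$, so $\phi$ is rising at $g(q)$ and \eqref{eq:sandwich} gives $R(q)=\phi(g(q))$, that is, $D(g(q))=q$. This also holds at $q=k$. Hence $g$, and with it $R=\phi\circ g$, falls strictly on $[k,1]$ while positive. \textbf{Q.E.D.}

\medskip
\textbf{Proof of necessity, part (ii).} Under a strategy that involves pure bundling, all who obtain $\bar b$ pay the same total, and it is at most their value. Profit is therefore at most $\pi_{\bar b}(q^*)$.

Let $s=D^*(b)$ and $0\le r<s$. Offer $b$ at margin $w_b(s)>0$ and, unless $r=0$, offer $\bar b$ at margin $w_b(s)+w_{\bar b}(r)-w_b(r)$. Since $w_b$ and $w_{\bar b}-w_b$ are nonincreasing, it is optimal for customers in $(0,r]$ to buy $\bar b$, for those in $(r,s]$ to buy $b$, and for the rest to buy nothing. Ties favor the seller, so profit is at least
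\begin{equation}\label{eq:two}
\pi_{\bar b}(r)+\pi_b(s)-\pi_b(r).
\end{equation}
If $D^*(b)>q^*$, take $r=q^*$. By Lemma~\ref{lem:peak}, \eqref{eq:two} then exceeds $\pi_{\bar b}(q^*)$. \textbf{Q.E.D.}

\medskip
\textbf{Proof of sufficiency, part (i).} The argument rests on the following bound.

\begin{lemma}\label{lem:chain}
For every strategy $(B,p)$ there are positions $0=q_0<q_1<\dots<q_J=1$ and distinct bundles $b_1,\dots,b_J$, possibly including $\emptyset$, such that
\[
\Pi(B,p)\le\sum_{j=1}^J\big[\pi_{b_j}(q_j)-\pi_{b_j}(q_{j-1})\big].
\]
\end{lemma}

\textbf{Proof of Lemma \ref{lem:chain}.} For each $b$ that is a union of offered bundles, let $m_b$ be the lowest total price of assembling it, minus $c(b)$. In particular, $m_\emptyset=0$. Customer $q$ obtains utility $u(q)=\max_b\,[w_b(q)-m_b]\ge0$. Call the maximizers her \emph{best replies}. She ends up with a best reply $b$ and yields the seller at most $m_b$, since duplicate products can only add cost.

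Given $q_{j-1}<1$, let $b_j$ have the highest margin among the bundles that are best replies somewhere in $(q_{j-1},1]$. Let $q_j$ be the last position at which $b_j$ is a best reply; it exists by left-continuity. No bundle can be selected twice, so the process ends with $q_J=1$. By construction,
\begin{equation}\label{eq:cap}
\text{each customer in }(q_{j-1},q_j]\text{ yields at most }m_{b_j},\quad\text{and}\quad m_{b_j}\le w_{b_j}(q_j).
\end{equation}
Put $U(q)=q\,u(q)$ and $U(0)=0$. Bundle $b_j$ is a best reply at $q_j$ and is available to everyone, so
\[
U(q_j)=\pi_{b_j}(q_j)-q_j\,m_{b_j},\qquad U(q_{j-1})\ge\pi_{b_j}(q_{j-1})-q_{j-1}\,m_{b_j}.
\]
Subtracting gives
\[
(q_j-q_{j-1})\,m_{b_j}\le\pi_{b_j}(q_j)-\pi_{b_j}(q_{j-1})+U(q_{j-1})-U(q_j).
\]
Sum over $j$. The left sides add up to at least $\Pi(B,p)$ by \eqref{eq:cap}, and the $U$ terms add up to $-u(1)\le0$. \textbf{Q.E.D.}

\medskip
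\emph{Offering only $\bar b$ is optimal.} Let $b\ne\bar b$. On the nondegenerate interval $[D^*(b),q^*]$, the curve $\pi_{\bar b}$ rises strictly and $\pi_b$ does not rise. So $\pi_{\bar b}-\pi_b$ rises strictly there and, by Lemma~\ref{lem:peak}, cannot peak before $q^*$. Thus
\begin{equation}\label{eq:peaks}
D^*(b)\le q^*\le D^*(b^C|b)\qquad\text{for all }b\ne\bar b.
\end{equation}
Define $S(q)=\pi_{\bar b}(\min\{q,q^*\})$. The function $S-\pi_b$ equals $\pi_{\bar b}-\pi_b$ on $[0,q^*]$, and a constant minus $\pi_b$ on $[q^*,1]$. By \eqref{eq:peaks} and Lemma~\ref{lem:peak},
\begin{equation}\label{eq:gap}
S-\pi_b\text{ is nondecreasing for every }b,\text{ and strictly increasing on }[0,q^*]\text{ if }b\ne\bar b.
\end{equation}
Lemma~\ref{lem:chain} now gives, for every strategy,
\begin{equation}\label{eq:final}
\Pi(B,p)\le\sum_{j}\big[\pi_{b_j}(q_j)-\pi_{b_j}(q_{j-1})\big]\le\sum_{j}\big[S(q_j)-S(q_{j-1})\big]=\pi_{\bar b}(q^*).
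\end{equation}
Offering only $\bar b$ attains this bound.

\medskip
\emph{Every optimal strategy involves pure bundling.} An optimal strategy has equality in \eqref{eq:final}, so each $S-\pi_{b_j}$ is constant on $[q_{j-1},q_j]$. By \eqref{eq:gap}, $b_j=\bar b$ whenever $q_{j-1}<q^*$. As $q^*>0$ and the bundles are distinct, $b_1=\bar b$ and $q_1\ge q^*$. Constancy on $[0,q_1]$ gives $\pi_{\bar b}(q_1)=\pi_{\bar b}(q^*)$, so $q_1=q^*$. For $j\ge2$, the curve $\pi_{b_j}$ is then constant on $[q_{j-1},q_j]$, so $w_{b_j}(q_j)\le0$ by Lemma~\ref{lem:peak}.

By \eqref{eq:cap}, customers in $(0,q^*]$ therefore yield at most $m_{\bar b}\le w_{\bar b}(q^*)$, and the others yield at most zero. Total profit is $q^*w_{\bar b}(q^*)$, so these bounds are equalities for almost every customer. A customer $q\le q^*$ who yields $m_{\bar b}$ must hold $\bar b$: any other bundle $b$ with $m_b\ge m_{\bar b}$ is worse for her, because $w_b(q)<w_{\bar b}(q)$ by \eqref{eq:gap}. A customer $q>q^*$ has $u(q)\le u(q^*)=0$, so if she yields zero, she buys nothing. \textbf{Q.E.D.}

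\section{Discussion}\label{sec:disc}

\subsection{Discussion of the assumptions}

\textbf{Hypotheses not used.} Ghili also assumes a compact type space, an atomless distribution with positive density, piecewise continuous values, and strict monotonicity wherever values are positive. None of these appears in the proof.

\textbf{Conventions.} I made two conventions explicit, and a statement about \emph{every} optimal strategy needs both. The first is that a customer does not buy when neither side gains. Otherwise a costless and worthless add-on could be given to the excluded customers without changing profit.

The second is the null set allowed in Definition~\ref{def:pure}, where Ghili writes ``for all $t$.'' Take two costless products and $t$ uniform on $[0,1]$, with
\[
v(\{1\},t)=t,\qquad v(\{2\},t)=0,\qquad v(\bar b,t)=2t+\mathbf 1\{t>1/4\}.
\]
Part (i) applies, and the optimal price of $\bar b$ is $3/2$. Adding $\{1\}$ at price $1/4$ leaves profit unchanged, and the single type $t=1/4$ buys it. The optimal strategy that offers only $\bar b$ does, of course, satisfy the definition for every type.

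\subsection{Interpretation of the Proof and Relation to Literature}

The marginal-revenue argument applies an envelope theorem \citep{ms} and integrates by parts. This expresses profit as $\int_0^1\pi'_{b(q)}(q)\,dq-u(1)$, where $b(q)$ is the choice of customer $q$, and the integrand is then bounded pointwise. Lemma~\ref{lem:chain} shows that the exact formula is more than the theorem needs. An upper bound is enough, and it follows from one subtraction per bundle. Because nothing is differentiated, kinks and jumps need no separate treatment.

Compared with Ghili's argument, there is no need to presuppose an optimal menu, to show first that the grand bundle is sold, or to perturb prices. There is also no need for purchases to be constant on one side of a marginal type. That property is delicate, since the utilities from two intermediate bundles can be continuous and still cross infinitely often. In Lemma~\ref{lem:chain} the customers in $(q_{j-1},q_j]$ may buy many different bundles. All that matters is that none has a higher margin than $b_j$.

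\subsection{Implications for Tied Sales Volumes}

Theorem~\ref{thm} does not cover the case $D^*(\bar b)=\max_{b\ne\bar b}D^*(b)$. Ghili notes that stronger assumptions would settle it. The proof above handles it under the present ones.

\begin{proposition}\label{prop}
Let Assumptions~\ref{as:mono} and~\ref{as:qc} hold, and let $D^*(\bar b)>0$. Offering only $\bar b$ at its optimal price is strictly more profitable than every strategy that does not involve pure bundling if and only if \eqref{eq:peaks} holds.
\end{proposition}

\textbf{Proof of Proposition \ref{prop}.} After deriving \eqref{eq:peaks}, the sufficiency proof used only that condition and $q^*>0$. Conversely, suppose that \eqref{eq:peaks} fails at $b$. If $D^*(b)>q^*$, the necessity proof applies. Otherwise $r=D^*(b^C|b)<q^*$, and the argument leading to \eqref{eq:peaks} rules out $D^*(b)<q^*$. Hence $s=D^*(b)=q^*$. Since $r$ maximizes $\pi_{\bar b}-\pi_b$, the quantity \eqref{eq:two} is at least $\pi_{\bar b}(q^*)$. If $r>0$ it is strictly larger, so that menu cannot involve pure bundling. If $r=0$, the menu sells only $b$, to a positive mass of customers. \textbf{Q.E.D.}

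\medskip
\textbf{Example.} A tie can go either way. Take two costless products and $t$ uniform on $[0,1]$. If $v(b,t)=|b|\,t$, every nonempty bundle and upgrade has volume $1/2$, so \eqref{eq:peaks} holds. If instead $v(\{1\},t)=t+2$, $v(\{2\},t)=0$ and $v(\bar b,t)=2t+2$, then $D^*(\{1\})=D^*(\bar b)=1$, but the upgrade from $\{1\}$ has volume $1/2$. Pure bundling earns $2$, whereas pricing $\{1\}$ at $2$ and $\bar b$ at $5/2$ earns $9/4$.

\section{Conclusion}\label{sec:conc}

Under monotonicity and quasi-concavity, the hard half of Ghili's theorem follows from two facts. The profit of any menu is at most a finite sum of increments of stand-alone profit curves. When the grand bundle strictly outsells the others, each such increment is at most the corresponding increment of the grand bundle's curve, held flat after its peak. The first fact does not use quasi-concavity, so it may also be useful for studying menus other than pure bundling.

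\begin{thebibliography}{99}

\bibitem[Bulow and Roberts(1989)]{br}
Jeremy Bulow and John Roberts. 1989. The simple economics of optimal auctions. \emph{Journal of Political Economy} 97(5), 1060--1090.

\bibitem[Feng(2026)]{feng}
Zhiming Feng. 2026. A constructive characterization of optimal bundling. arXiv:2502.07863, version of July 2026.

\bibitem[Ghili(2023)]{ghili}
Soheil Ghili. 2023. A characterization for optimal bundling of products with nonadditive values. \emph{American Economic Review: Insights} 5(3), 311--326. Preprint arXiv:2101.11532.

\bibitem[Haghpanah and Hartline(2021)]{hh}
Nima Haghpanah and Jason Hartline. 2021. When is pure bundling optimal? \emph{Review of Economic Studies} 88(3), 1127--1156.

\bibitem[Maskin and Riley(1984)]{mr}
Eric Maskin and John Riley. 1984. Monopoly with incomplete information. \emph{RAND Journal of Economics} 15(2), 171--196.

\bibitem[Milgrom and Segal(2002)]{ms}
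Paul Milgrom and Ilya Segal. 2002. Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70(2), 583--601.

\bibitem[Myerson(1981)]{myerson}
Roger B. Myerson. 1981. Optimal auction design. \emph{Mathematics of Operations Research} 6(1), 58--73.

\bibitem[Yang(2022)]{yang22}
Frank Yang. 2022. Costly multidimensional screening. arXiv:2109.00487.

\bibitem[Yang(2023)]{yang23}
Frank Yang. 2023. The simple economics of optimal bundling. arXiv:2212.12623.

\bibitem[Yang(2025)]{yang25}
Frank Yang. 2025. Nested bundling. \emph{American Economic Review} 115(9), 2970--3013.

\bibitem[Yang(2026)]{yang26}
Frank Yang. 2026. Screening frontiers. arXiv:2602.20087.

\end{thebibliography}

\end{document}
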